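# A Global View Is Not Enough: A Worst-case Speedup Limit for Linear Semi-Decentralized Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-decentralized systems such as SDPipe let a central scheduler observe every ready signal, while model vectors move only inside groups of workers that are ready together. The hope is that this global view recovers the statistical efficiency of All-Reduce without a parameter server and with little waiting. We show that this fails in the worst case for *linear* schedulers, which combine $b$ model-size buffers per worker using arbitrary scalar weights chosen from the arrival history.

For every deterministic linear scheduler, we construct an arrival trace of $N$ equally fast workers that sample the same distribution. In hindsight, the trace permits $R$ exact All-Reduce operations and a speedup of $\Omega(N)$. The scheduler's speedup is at most $N^{\delta}$, where $\delta=O((R\log(2b)/\log N)^{1/4})$. This is $N^{o(1)}$ whenever $R\log(2b)=o(\log N)$. If $s$ workers may join enforced synchronizations or upload to a server, the bound becomes $(s+1)N^\delta$, which is tight up to the factor $N^\delta$. We derive a corresponding lower bound for strongly convex optimization. Under a model of lossy transfers, we also prove a subpolynomial bound for randomized schedulers, using random traces that do not depend on the scheduler.

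## 1 INTRODUCTION

Data parallelism accelerates training by averaging away gradient noise. With $N$ replicas, the ideal variance reduction is a factor of $N$, known as *linear speedup*. A parameter server (PS) obtains it by receiving vectors from every worker. All-Reduce obtains it by waiting for every worker. Both are costly in clusters whose timing is unpredictable.

SDPipe, by Miao et al. [1], proposes a third design. A lightweight scheduler groups the replicas of a pipeline stage that become ready within the same short window, and each group averages its models directly. To guarantee convergence, the scheduler sometimes holds a group until the recent *sync-graph* is connected. This enforcement brings waiting back, and it can deadlock across stages.

It is natural to ask whether a better scheduler could avoid enforcement. The scheduler knows exactly how much of each gradient is in each replica, so it could use unequal or negative weights, extra buffers, and corrections for double counting. The task also looks forgiving. When all workers sample the same data, any reasonably balanced combination of many gradients is useful, and an exact sum is unnecessary.

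In this paper, we show that these freedoms are insufficient. We consider adversarial arrivals and linear schedulers with $b$ buffers per worker. The trace consists of $R$ periods, and in each period every worker hears, directly or indirectly, from every other. For $R\log(2b)=o(\log N)$, we prove three results.

- **Speedup.** A deterministic scheduler that involves $s<N$ workers in enforcement or PS uploads can guarantee a speedup of $(s+1)N^{o(1)}$ and no more. A scheduler that knows the future obtains $N/2$ with one buffer and $s=0$ (Theorem 1).
- **Convergence.** For $R\ge2$ and logarithmic dimension, the same gap holds for the squared gradient norm on an objective with condition number at most 3. A final All-Reduce does not close it (Theorem 2).
- **Randomization.** If transfers add independent noise of a fixed relative size, a random trace chosen independently of the scheduler limits every randomized scheduler with $s=0$ to $N^{o(1)}$ (Theorem 3).

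The key idea is that a scheduler must choose a group's weights before it knows whose results will travel onward. We offer it many candidate groups, and then continue with a family that shares a few inputs. A shift in all inputs becomes indistinguishable from a small perturbation concentrated on the shared ones. We arrange these steps so that the effect survives repeated all-to-all contact among the same $N$ workers.

The periods may be arbitrarily long, but their number is limited as stated. The results do not cover nonlinear encodings or data-dependent weights.

## 2 BACKGROUND & RELATED WORK

### 2.1 Group Synchronization

AD-PSGD [2], Prague [3], Partial Reduce [4] and SDPipe [1] replace global synchronization by averaging in temporary groups. With regular connectivity, averaging mixes in polynomially many windows [5], and decentralized SGD eventually attains linear speedup [6]. We ask what the best possible weights can extract from a given trace. Our measure of variance reduction is similar to the effective number of neighbors of Vogels et al. [7].

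### 2.2 Lower Bounds for Distributed Training

**Information flow.** Graph-oracle bounds [8] and bounds for time-varying networks [9] exploit the time that information needs to travel. They apply equally to algorithms that know the future. In our traces, all the information can arrive in every period.

**Restricted rules.** Other bounds concern memoryless time-invariant averaging [10] or a particular method such as Push-Pull [11]. We allow several buffers, and weights that depend on the entire global history.

### 2.3 Online Aggregation

Cornejo et al. [12] prove a linear competitive ratio for gathering tokens in a dynamic network. Bramas et al. [13] show that online aggregation can fail forever when each node transmits only once. We borrow their yardstick, the number of offline aggregations that a trace permits. Both models forbid copying data. Ours permits copying, signed combinations and approximate answers.

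### 2.4 Information Confounding

The closest statistical results come from social learning. Following Eyster and Rabin [14], Dasaratha and He [15] show that neighbors with common unobserved predecessors can convey very little information. Our use of shared inputs is their confounding mechanism. Their agents, however, each report their own best estimate on a fixed, known network. A planner serving one receiver could avoid the loss by routing along a tree. Our contribution is to force nearly total loss against every online linear planner with limited memory, even under repeated all-to-all contact.

## 3 TRACE DESIGN

We first define the framework (Section 3.1) and a procedure that confounds a small number of inputs (Section 3.2). We then assemble full traces (Section 3.3) and derive the optimization bound (Section 3.4). We consider the replicas of one stage. For a pipeline with several stages, let the objective depend on that stage alone. Logarithms are to base 2 unless indicated.

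### 3.1 Semi-decentralized Framework

There are $N$ workers and $T$ iterations. Each worker has $b$ buffers in $\mathbb R^d$, initially zero. An iteration has two steps.

**Step A: Local Computation.** In iteration $\tau$, worker $i$ forms a query $x$ as a linear combination of its buffers and obtains $\nabla F(x)-\xi_{i,\tau}$. The noises are independent with law $\mathcal N(0,\sigma^2I/d)$.

**Step B: Group Synchronization.** The environment reveals a partition of the workers into groups, representing those that are ready together. Each worker replaces its buffers by linear combinations of the buffers and new gradients of its group.

The sequence of partitions is the *trace*. An *online scheduler* chooses all the scalar coefficients from the partitions revealed so far. A *clairvoyant scheduler* knows the whole trace. The framework includes weighted averaging, momentum, gradient tracking, and the splitting of a ready group into smaller ones.

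**Enforcement.** The scheduler may *tap* up to $s$ workers, chosen at any time. A server with unlimited memory receives the complete history of each tapped worker, including everything it computes later. Any linear combination of the server's data may be added to any buffer or query for free.

An enforced group can be simulated by tapping its members. Thus $s$ counts all workers that ever join an enforced group or upload to a PS. An ordinary PS has $s=N$.

**Connectivity.** A worker *reaches* a group if they are linked by a chain of intersecting groups in increasing iterations. A group reaches a worker in the same sense. All our traces satisfy the following promise.

**Assumption 1 ($(R,E)$-trace).** *The trace has $R$ periods of even length $E$, so $T=RE$. The second half of each period contains a hub: a group that every worker reaches starting from the period's midpoint, and that reaches every worker by the period's end.*

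In particular, SDPipe's connectivity assumption holds with a window of $2E$ iterations.

A clairvoyant scheduler can perform an exact All-Reduce in each period with one buffer. Each group gives the sum of its buffers to one member that can still reach the hub, if there is one, and gives zero to the others. By induction, the total is preserved and is held only by workers that can reach the hub. The hub therefore obtains the total, which is then spread by copying.

**Effective Batch Size.** Take $F(x)=\frac12\|x-\mu\|^2$. A stochastic gradient is $x-(\mu+\xi_{i,\tau})$, so every buffer, query and gradient has the form
$$\sum_{i,\tau}c_{i,\tau}(\mu+\xi_{i,\tau}),\qquad c\in\mathbb R^{N\times T}.$$
We identify a vector with its coefficients $c$, and call the coordinates $(i,\tau)$ the *samples of worker $i$*. Define
$$\operatorname{ebs}(c)=\frac{\langle c,\mathbf 1\rangle^2}{\|c\|^2},\qquad \operatorname{ebs}(0)=0.$$
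When rescaled to be unbiased for $\mu$, the vector has mean squared error $\sigma^2/\operatorname{ebs}(c)$. A worker training alone attains $\operatorname{ebs}=T$, so the *speedup* is $\operatorname{ebs}/T$. A clairvoyant scheduler attains speedup at least $N/2$ by accumulating samples locally and reducing in the last period.

**Blind Workers.** A worker is *blind* to $v\in\mathbb R^{N\times T}$ at a given time if all its buffers are orthogonal to $v$. If it is blind to $\mathbf 1-z$, then Cauchy–Schwarz shows that its buffers have $\operatorname{ebs}\le\|z\|^2$. Our goal is to construct such a $z$ with small norm.

Until the proof of Theorem 1, we assume there are no taps. Linearity then gives the following fact.

**Fact 1.** *Suppose all members of a group are blind to $v$ before an iteration, and $v$ vanishes on the samples they draw in it. Then they are all blind to $v$ afterwards.*

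### 3.2 Adversarial Group Generation

Fix a prime $p\ge10b$ and integers $t\ge4$ and $k\ge2$. We use $k=2$ throughout Section 3. Put
$$n=p^{t^2},\qquad K=p^{2t},\qquad m=p^{2kt^3},\qquad \Gamma=p^{3t}.$$

**Random Splits.** Fix a nonzero $\mathbb F_p$-linear map $\pi:\mathbb F_K\to\mathbb F_p$. Let $\mathcal H$ be the $\mathbb F_p$-vector space of functions $u\mapsto\pi(P(u))$, where $P$ is a polynomial over $\mathbb F_K$ of degree less than $k$. Then $|\mathcal H|\le K^k$. By interpolation, the values of a uniform $h\in\mathcal H$ are uniform and $k$-wise independent [16].

The next lemma says that a random subset of the inputs can stand in for all of them, up to a small correction on the remaining inputs. It is in the spirit of uniform row sampling for matrices [17].

**Lemma 1 (Splitting).** *Fix $a_u\in\mathbb R^b$ for $u\in\mathbb F_K$. Let $S=h^{-1}(0)$ for a uniform $h\in\mathcal H$. With probability at least $1-4b/p$, there are scalars $\alpha_u$ such that*
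$$\sum_u a_u=p\sum_{u\in S}a_u+\sum_{u\notin S}\alpha_ua_u,\qquad \sum_{u\notin S}\alpha_u^2\le p^2. \tag{1}$$

*Proof.* The claim is trivial if all $a_u$ vanish. Otherwise, change coordinates on their span so that $\sum_u a_ua_u^\top=I$. This preserves (1) and gives $\sum_u\|a_u\|^2\le b$. Put $r=\sum_u(1-p\,1_{u\in S})a_u$. Pairwise independence gives
$$\mathbb E\sum_{u\in S}\|a_u\|^2\le b/p,\qquad \mathbb E\|r\|^2\le pb.$$
By Markov's inequality, with probability at least $1-4b/p$ we have both $\sum_{u\in S}\|a_u\|^2\le1/2$ and $\|r\|^2\le p^2/2$. In that case $G=\sum_{u\notin S}a_ua_u^\top\succeq I/2$. Set $\alpha_u=a_u^\top G^{-1}r$. Then $\sum_{u\notin S}\alpha_ua_u=r$ and $\sum_{u\notin S}\alpha_u^2=r^\top G^{-1}r\le p^2$. ∎

**Collection.** Algorithm 1 runs inside a *team* of at least $m$ workers. It starts with at most $n$ designated *holders*, and ends with one *delegate* whom they all reach. We regard each $f\in\mathcal H^j$ as a map $\mathbb F_K\to\mathbb F_p^j$. Workers not mentioned in an iteration form singleton groups.

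> **Algorithm 1: Collect**
>
> For levels $\ell=t,t-1,\dots,2$:
>
> 1. Put $j=t(\ell-2)$ and $V=\mathbb F_p^j$. Assign the holders to distinct slots in $\mathbb F_K\times V$, and mark them *pending*.
> 2. While a holder is pending, make an *attempt*:
>    - (a) For each $f\in\mathcal H^j$, take $K+1$ unused team members: a *relay* $f$, and *couriers* $(f,u)$ for $u\in\mathbb F_K$.
>    - (b) In one iteration, the pending holder in each slot $(u,\beta)$ meets all couriers $(f,u)$ with $f(u)=\beta$.
>    - (c) In the next iteration, each relay meets its couriers. We say that relay $f$ has *read* the pending holders in the slots $(u,f(u))$.
>    - (d) Choose $f_0\in\mathcal H^j$ and $h\in\mathcal H$. *Keep* the good relays among $f_0+h\theta$, $\theta\in V$. Retire every holder read by a kept relay.
> 3. The kept relays become the holders of the next level.
>
> Finally, the remaining holders meet, and one of them becomes the delegate.

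The proof below defines good relays and specifies the choice in (d).

**Lemma 2 (Collection).** *Let $w_y$, one for each initial holder $y$, be pairwise orthogonal vectors that vanish on the team's samples. Suppose every team member other than $y$ is initially blind to $w_y$. Put $w=\sum_yw_y$ and $Z=\max_y\|w_y\|$.*

*Then Collect can be run with at most $m$ workers in $O(t^3\log p)$ iterations, so that the delegate ends blind to $w-\tilde w$ for some*
$$\tilde w\in\operatorname{span}\{w_y\},\qquad \|\tilde w\|\le\Gamma Z/2.$$

*Proof.* Call a worker *live* if it is a pending holder or a relay kept at the current level. We maintain a common vector $z$, and pairwise orthogonal private vectors $z_y$ for the live workers. They all lie in $\operatorname{span}\{w_y\}$ and satisfy:

- **(I1)** Each live $y$ is blind to $z_{y'}$ for every other live $y'$.
- **(I2)** Each live $y$ is blind to $w-z-z_y$.

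Initially $z=0$ and $z_y=w_y$. Unused members are blind to the whole span. During an attempt, live workers meet only unused members, so Fact 1 preserves (I1) and (I2) through (b) and (c).

*Choosing the relays.* Let $z_{f,u}$ be the private vector of the pending holder in slot $(u,f(u))$, or zero if there is none. By (I1), (I2) and Fact 1, after (c) relay $f$ is blind to
$$w-z-\sum_u z_{f,u}. \tag{2}$$
It is also blind to the private vector of every live worker that it did not read.

Let $a_{f,u}\in\mathbb R^b$ list the inner products of the relay's buffers with $z_{f,u}$. These numbers are fixed before (d). Call $f$ *good* if (1) has a solution $(\alpha_{f,u})$ for these vectors and $S=h^{-1}(0)$.

Suppose $f_0$ and $h$ are independent and uniform, and consider a pending holder in slot $(u,\beta)$. If $h(u)\ne0$, exactly one $f=f_0+h\theta$ has $f(u)=\beta$. Given $h$, this $f$ is uniform on $\{f:f(u)=\beta\}$, since each element of that set arises from exactly $|V|$ choices of $f_0$. By Lemma 1, the probability that $h(u)=0$ or that $f$ is not good is at most
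$$1/p+4b/p\le1/2.$$
Hence some choice of $(f_0,h)$ retires at least half of the pending holders through slots with $h(u)\neq0$. We make that choice. In particular, at least one relay is kept.

*Updating the vectors.* For $u\in S$, all kept relays read the same slot. For $u\notin S$, they read distinct slots. Set
$$z\leftarrow z+p\sum_{u\in S}z_{f_0,u},\qquad z_f=\sum_{u\notin S}\alpha_{f,u}z_{f,u}\quad\text{for each kept }f. \tag{3}$$
The new private vectors use disjoint sets of retired private vectors, so orthogonality is preserved.

A kept relay satisfies (I2) by (1) and (2). It satisfies (I1) because the other live workers' private vectors involve only workers it did not read. Every other live worker is blind to all the private vectors just retired, and so retains both properties.

*Counting.* A level takes at most $t^2\log p+1\le p^t$ attempts, which gives the time bound. Level $\ell$ keeps at most $p^t|V|=p^{t(\ell-1)}$ relays. For $\ell>2$, this is the number of slots at the next level, and level $t$ has $n$ slots. The number of workers used is at most
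$$n+t\,p^t(K+1)K^{k(t^2-2t)}\le m.$$

*Norms.* By (1) and orthogonality, the holders at level $\ell$ have $\|z_y\|\le p^{t-\ell}Z$. An attempt at that level increases $\|z\|$ by at most $p\sqrt K\,p^{t-\ell}Z$. Summing over attempts and levels gives $\|z\|\le2p^{3t-1}Z$.

At most $p^t$ holders remain at the end, each with private norm at most $p^{t-1}Z$. Put $\tilde w=z+\sum_yz_y$, with the sum taken over these holders. They are all blind to $w-\tilde w$, so the delegate is too. Finally, $\|\tilde w\|\le3p^{3t-1}Z\le\Gamma Z/2$. ∎

Collect thus gathers $p^{t^2}$ inputs, while the squared norm needed to imitate them grows by a factor of at most $p^{6t}$.

### 3.3 Speedup Limit

**Team Tree.** Suppose $N\ge m$. Divide the workers into teams of between $m$ and $2m$ members. Arrange the teams in a rooted tree with at most $n$ children per node and depth at most $D=\lceil\log_nN\rceil$. For a team $Q$, put $\operatorname{ht}(Q)=D-\operatorname{depth}(Q)$, and let $W(Q)$ be the set of workers in its subtree.

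> **Algorithm 2: One Period**
>
> 1. All groups are singletons for $E/2$ iterations. Then each team meets as a group.
> 2. Process the non-root teams from the deepest level upward. A leaf team names any member as its delegate. In any other team, each child's delegate meets a distinct team member; this is the child's *handover*. The team then runs Collect with these members as holders.
> 3. From the root downward, each team meets in one group with its children's delegates.
> 4. All groups are singletons for the rest of the period.
>
> Teams at the same depth act in parallel.

Every worker outside the root team reaches its own team's delegate by step 1. Every delegate reaches its parent's delegate or the root's group in step 3. The root's group is therefore a hub.

**Confinement.** Say that $v$ is *confined to $Q$* if it vanishes on the samples of all workers outside $W(Q)$, and those workers have been blind to $v$ at all times so far. The next lemma splits the whole signal $\mathbf 1$ into small confined pieces, despite the repeated all-to-all contact.

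**Lemma 3 (Confinement).** *The trace can be generated so that, after each number $e\le R$ of periods, there is a decomposition $\mathbf 1=\sum_Qv_Q$ with $v_Q$ confined to $Q$ and*
$$\|v_Q\|\le A_e\Gamma^{\operatorname{ht}(Q)},\qquad A_e=\sqrt{2mT\,n^e}.$$

*Proof.* For $e=0$, let $v_Q$ be the indicator of the samples of the members of $Q$, over all $T$ iterations.

Suppose the claim holds after $e$ periods. We define new vectors from the leaves upward during the next period. Let $\omega_Q=\sum_{Q'}w_{Q'}$, where $Q'$ ranges over the children of $Q$. For non-root $Q$, let $\tilde\omega_Q$ be the vector that Lemma 2 gives for these $w_{Q'}$, with $\tilde\omega_Q=0$ at a leaf. Set
$$w_Q=v_Q+\tilde\omega_Q,\qquad v'_Q=\omega_Q-\tilde\omega_Q.$$
At the root, set $v'_Q=v_Q+\omega_Q$. These definitions telescope, so $\sum_Qv'_Q=\sum_Qv_Q=\mathbf1$.

*Lemma 2 applies.* Each $w_{Q'}$ is a linear combination of old pieces from the subtree of $Q'$. In this period, no group crosses the boundary of $W(Q')$ before the handover. Hence $w_{Q'}$ is confined to $Q'$ until then. Just after the handover, every member of the parent team except the receiving holder is still blind to it. The vectors of different children have disjoint supports, and they vanish on the parent team's samples.

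*The new pieces are confined.* There is nothing to prove at the root. For any other $Q$, the vector $v'_Q$ is a combination of old pieces of strict descendants. It therefore vanishes on the samples of $Q$ itself, and it is confined to $Q$ until $Q$'s handover.

Only two groups in the period cross the boundary of $W(Q)$: the handover, and the parent's group in step 3. In both, the only member of $W(Q)$ is the delegate. By Lemma 2, the delegate is blind to $v'_Q$ when Collect ends, and it joins no other nonsingleton group until both meetings are over. By Fact 1, all outside workers stay blind.

*Norms.* Induction up the tree gives
$$\|\tilde\omega_Q\|\le A_e\Gamma^{\operatorname{ht}(Q)},\qquad \|w_Q\|\le2A_e\Gamma^{\operatorname{ht}(Q)}.$$
Orthogonality gives $\|\omega_Q\|\le2\sqrt n\,A_e\Gamma^{\operatorname{ht}(Q)-1}$. Since $n,\Gamma\ge4$, every team, including the root, satisfies
$$\|v'_Q\|\le(1+2\sqrt n/\Gamma)A_e\Gamma^{\operatorname{ht}(Q)}\le A_{e+1}\Gamma^{\operatorname{ht}(Q)}.\qquad∎$$

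**Theorem 1 (Speedup Limit).** *There is an absolute constant $C$ with the following property. Let $N\ge2$ and $b,R\ge1$, let $E\ge C\log^2N$ be even, and put*
$$\delta=C\left(\frac{R\log(2b)}{\log N}\right)^{1/4}.$$
*For every deterministic online linear scheduler with $b$ buffers per worker and at most $s$ taps, there is an $(R,E)$-trace on which every buffer and query, at every worker and every time, satisfies*
$$\operatorname{ebs}\le(s+1)\,T\,N^\delta.$$

*Proof.* If $\delta\ge1$, always put all workers in one group and use $\operatorname{ebs}\le NT$. Now assume $\delta<1$.

*Parameters.* Choose a prime $p\in[10b,20b]$, so that $\log p\le5\log(2b)$. Put
$$\Lambda=\log_pN,\qquad t=\lfloor(\Lambda/R)^{1/4}\rfloor.$$
For large $C$, we have $t\ge C/(3\delta)\ge4$ and $Rt^4\le\Lambda$. Thus $m=p^{4t^3}\le N$ and $D\le2\Lambda/t^2$. The meetings in Algorithm 2 take $O(Dt^3\log p)=O(\log^2N)$ iterations, so they fit into half a period.

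*Removing the server.* Define the *shadow run* by using the scheduler's coefficients but deleting all contributions from the server. This is an online linear run without taps. Generate the trace by applying Lemma 3 to it.

For a set $X$ of workers, let $U_X$ be the span of their shadow buffers at all times and the unit vectors of their samples. Let $X_0$ be the final set of tapped workers. By induction over the run, every actual vector differs from its shadow by an element of $U_{X_0}$. Indeed, this property puts all the server's data in $U_{X_0}$, and it is preserved by linear combinations. Every actual vector of worker $i$ therefore lies in $U_X$, where $X=X_0\cup\{i\}$.

*The bound.* Take the decomposition after $R$ periods. Let $z$ be the sum of the $v_Q$ for which $W(Q)$ meets $X$. By confinement, $\mathbf1-z$ is orthogonal to $U_X$.

At each depth, at most $s+1$ pieces occur in $z$, and their supports are disjoint. Hence $\|z\|\le2\sqrt{s+1}\,A_R\Gamma^D$. For every $c\in U_X$,
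$$\operatorname{ebs}(c)\le\|z\|^2\le(s+1)T\cdot8m\,n^R\,\Gamma^{2D}. \tag{4}$$
The base-$p$ logarithm of $8mn^R\Gamma^{2D}$ is at most
$$1+4t^3+Rt^2+12\Lambda/t\le18\Lambda/t.$$
This factor is therefore at most $N^{18/t}\le N^\delta$ when $C\ge54$. ∎

For $s<N$, a scheduler can ignore all groups and tap $s$ workers. An untapped worker then obtains speedup $s+1$. Theorem 1 shows that, when $R\log(2b)=o(\log N)$, all the unenforced group communication improves this guarantee by only a factor of $N^{o(1)}$. For $s=0$, the optimal worst-case ratio between clairvoyant and online speedup is therefore $N^{1-o(1)}$.

The construction looks only at coefficients that have already been used. It thus also applies to randomized schedulers, if arrivals may depend on those coefficients.

### 3.4 Convergence Limit

SDPipe's convergence theorem evaluates the average of all $N$ replicas. On a quadratic, one final All-Reduce can recover the full speedup. We now show that on other objectives the loss cannot be repaired afterwards. We use a standard device from parallel oracle lower bounds [18]: a feature of the objective is hidden in a region that no query visits.

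**Theorem 2 (Convergence Limit).** *In the setting of Theorem 1, let $R\ge2$, $\sigma>0$ and $d\ge4\ln(10NT)$. There are two objectives $F_+$ and $F_-$, with $\frac12I\preceq\nabla^2F_\pm\preceq\frac32I$ and minimizers of norm at most $2\sigma$, such that:*

*(i) For every deterministic online linear scheduler with $b$ buffers and at most $s$ taps, there is an $(R,E)$-trace on which every output $\hat x$ computed from all $NT$ queries and gradients satisfies*
$$\max_\pm\ \mathbb E\|\nabla F_\pm(\hat x)\|^2\ge\frac{c_0\,\sigma^2}{(s+1)TN^\delta},$$
*where $c_0>0$ is an absolute constant.*

*(ii) On every $(R,E)$-trace, a clairvoyant linear scheduler with two buffers and no taps gives all workers a point $x$ with $\mathbb E\|\nabla F_\pm(x)\|^2\le31\sigma^2/(NT)$.*

*Proof.* Put $q=(s+1)TN^\delta$ and $\varepsilon=\sigma/(8\sqrt q)$, and fix $\mu$ with $\|\mu\|=\sigma$. Fix a smooth function $\chi$ that equals 1 on $[0,1/4]$ and 0 on $[1,\infty)$. Let $\psi(y)=\kappa y_1\chi(\|y\|^2)$. For a small absolute constant $\kappa\in(0,1/2)$, we have $\|\nabla^2\psi\|\le1/2$ in every dimension. Define
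$$F_\pm(x)=\tfrac12\|x-\mu\|^2\pm\varepsilon^2\psi\big((x-\mu)/\varepsilon\big).$$
The Hessian bounds follow, and the minimizers are $x^*_\pm=\mu\mp\varepsilon\nabla\psi(0)$. They are at distance $2\kappa\varepsilon$ from each other.

(i) Use the trace of Theorem 1, and first run the scheduler on the quadratic. A query $x$ with coefficients $c$ satisfies
$$x-\mu=(\lambda-1)\mu+\|c\|\,\xi,$$
where $\lambda=\langle c,\mathbf1\rangle$, $\lambda^2\le q\|c\|^2$, and $\xi\sim\mathcal N(0,\sigma^2I/d)$.

If $\|c\|<1/(4\sqrt q)$, then $|\lambda|$ and $\|c\|$ are both below $1/4$. In that case, $\|x-\mu\|\le\varepsilon$ requires $\|\xi\|>2\sigma$.

Otherwise, we use Anderson's inequality [19]: translating a centered Gaussian cannot increase the probability of a centered ball. It gives
$$\Pr[\|x-\mu\|\le\varepsilon]\le\Pr[\|\xi\|\le\sigma/2].$$

In both cases, the chi-square Chernoff bound gives probability at most $e^{-d/4}$. So with probability at least $0.9$, none of the $NT$ queries lies within distance $\varepsilon$ of $\mu$.

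Couple the runs on $F_+$, $F_-$ and the quadratic by using the same noise. On the event above, the three runs coincide and give the same $\hat x$. This point is at distance at least $\kappa\varepsilon$ from one of the two minimizers, and the corresponding gradient has norm at least $\kappa\varepsilon/2$. The larger of the two expectations is thus at least $0.45\,\kappa^2\varepsilon^2/4$.

(ii) Take two minibatch gradient steps of size one from zero, reducing in periods $\lfloor R/2\rfloor$ and $R$. Each batch contains at least $NT/6$ gradients. Let $\bar\xi_1$ and $\bar\xi_2$ be the batch noises. The iterates are
$$x_1=\mu+\bar\xi_1,\qquad x_2=\mu\mp\varepsilon\nabla\psi(\bar\xi_1/\varepsilon)+\bar\xi_2.$$
Hence $\|x_2-x^*_\pm\|\le\frac12\|\bar\xi_1\|+\|\bar\xi_2\|$. Smoothness gives
$$\mathbb E\|\nabla F_\pm(x_2)\|^2\le(3/2)^4\cdot\frac{6\sigma^2}{NT}\le\frac{31\sigma^2}{NT}.\qquad∎$$

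## 4 FINITE-PRECISION IMPLEMENTATION

The traces above depend on the scheduler's weights. Implementations usually round or compress the vectors they transfer, and in a simple model of this effect the dependence can be removed.

**Assumption 2 (Lossy transfer).** *Fix $0<\eta\le1$. Whenever a new buffer uses another worker's data, it receives independent centered noise whose variance is $\eta^2$ times its own.*

In terms of coefficients, the buffer $c$ is stored as $c+\eta\|c\|e$. Here $e$ is the unit vector of a new *rounding coordinate*, owned by the receiving worker. The signal $\mathbf1$ is zero on rounding coordinates, and $\operatorname{ebs}$ is defined as before. Fact 1 holds if $v$ also vanishes on the group's new rounding coordinates. A vector confined to $Q$ must now vanish on all coordinates owned outside $W(Q)$.

**Theorem 3 (Scheduler-independent Traces).** *Let $N,b,R,E$ be as in Theorem 1, with $C$ sufficiently large, and put*
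$$\delta'=C\left(\frac{R\log(2b/\eta)}{\log N}\right)^{1/7}.$$
*There is a distribution over $(R,E)$-traces such that, under Assumption 2, every randomized online linear scheduler with $b$ buffers and no taps satisfies*
$$\mathbb E\big[\max\operatorname{ebs}\big]\le TN^{\delta'}.$$
*The maximum is over all buffers and queries of all workers at all times.*

*Proof.* As before, assume $\delta'<1$. Choose a prime $p\in[10b/\eta,20b/\eta]$, and put
$$\Lambda=\log_pN,\qquad t=\lfloor(\Lambda/R)^{1/6}\rfloor,\qquad k=2t^2.$$
For large $C$, we have $t\ge4$, $m=p^{4t^5}\le N$ and $D\le2\Lambda/t^2$.

*The trace.* We change only step (d) of Collect. Draw $(f_0,h)$ uniformly, conditioned on at least half of the pending holders having $h(u)\ne0$. Keep all the relays $f_0+h\theta$. The conditioning event has probability at least $1-2/p\ge1/2$. The counts of workers and iterations remain valid, and the trace is independent of the scheduler. We may therefore fix the scheduler's random choices.

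*The invariant.* Update $z$ as in (3). For a kept relay $f$, put
$$r_f=\sum_u(1-p\,1_{u\in S})z_{f,u}.$$
Let $c_i$ be the nonzero buffers of $f$ that are rounded in step (c), taken before rounding. Let $e_i$ be their rounding coordinates. Define
$$z_f=\sum_i\frac{\langle c_i,r_f\rangle}{\eta\|c_i\|}\,e_i.$$
Each stored buffer $c_i+\eta\|c_i\|e_i$ is orthogonal to $r_f-z_f$. So are the unrounded buffers, because they use only the data of a previously unused worker. Together with (2), this gives (I2). The coordinates $e_i$ are new and belong to $f$ alone, so (I1) and orthogonality are preserved too.

The vector $\tilde w$ may now involve rounding coordinates created during Collect. These are created inside the subtree before its handover, so outside workers are blind to them until then. No later rounding coordinate is involved. The confinement argument of Lemma 3 therefore still applies.

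*Moments.* For a random scalar or vector $Y$, write $[Y]_k=(\mathbb E\|Y\|^k)^{1/k}$. Let $Z_\ell$ be the largest private norm at the start of level $\ell$, and let $Z_1$ be the largest at the end of Collect.

Condition on the history before a step (d) at level $\ell$. First suppose $f_0$ and $h$ are independent and uniform. For each fixed $\theta$, the relay $f=f_0+h\theta$ is then independent of $h$. For each fixed $f$, Bessel's inequality gives
$$\sum_u\langle c_i,z_{f,u}\rangle^2\le\|c_i\|^2Z_\ell^2.$$
Since $k$ is even, the $k$-th moment of $\langle c_i,r_f\rangle$ is the same as if the values of $h$ were fully independent. Hoeffding's inequality then gives
$$[\langle c_i,r_f\rangle]_k\le p\sqrt k\,\|c_i\|Z_\ell,\qquad\text{so}\qquad [z_f]_k\le tp^2Z_\ell.$$

The conditioning in (d) at most doubles $k$-th moments. Sum these moments over at most $p^t$ attempts with $|V|$ relays each, which is at most $n$ terms. Since $(2n)^{1/k}\le p$, we obtain
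$$[Z_{\ell-1}]_k\le tp^3[Z_\ell]_k.$$
Also $[Z_t]_k\le n^{1/k}\max_y[w_y]_k=\sqrt p\,\max_y[w_y]_k$. As in Lemma 2,
$$\|\tilde w\|\le p^{2t+1}\sum_{\ell=2}^tZ_\ell+p^{t/2}Z_1.$$
It follows that $[\tilde w]_k\le\frac12\Gamma\max_y[w_y]_k$, with the new value $\Gamma=t^tp^{6t}$.

*Conclusion.* For pairwise orthogonal random vectors, Minkowski's inequality gives $[\sum_iY_i]_k^2\le\sum_i[Y_i]_k^2$. Thus the norm bounds of Lemma 3 hold with $[\cdot]_k$ in place of $\|\cdot\|$. For each worker, the vector $z$ used in (4) has $[z]_k\le2A_R\Gamma^D$. Taking the maximum over the $N$ workers gives
$$\mathbb E[\max\operatorname{ebs}]\le N^{2/k}\cdot8mTn^R\Gamma^{2D}=TN^{O((\log t)/t)},$$
where we used $Rt^6\le\Lambda$. Since $(\log t)/t=O(t^{-6/7})$ and $\log p\le5\log(2b/\eta)$, the exponent is at most $\delta'$ for large $C$. ∎

Rounding alone does not explain this loss. On the same traces, a clairvoyant scheduler routes each partial sum through $O(Dt)$ transfers. Each transfer multiplies its variance by at most $1+\eta^2$, so the clairvoyant speedup is still $N^{1-O(1/t)}$.

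## 5 CONCLUSIONS

This paper showed that a global view of past arrivals cannot replace waiting or a parameter server in the worst case. When $R\log(2b)=o(\log N)$, a deterministic linear scheduler can guarantee little more speedup than it obtains through enforcement and uploads, even though every period permits an exact All-Reduce in hindsight. Under lossy transfers, randomization does not remove the limit for schedulers without enforcement. These results give a formal reason for the enforcement step in designs such as SDPipe. We have not settled the case of nonlinear encodings, or that of randomized schedulers with exact arithmetic against scheduler-independent traces.
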